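\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Tight Regret Tails of Thompson Sampling\\ for Bayesian Optimization}
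\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cumulative regret of Gaussian process Thompson sampling (GP-TS) depends jointly on the horizon $T$ and the failure probability $\delta$ when the objective is drawn from a GP on a cube.
Existing guarantees either multiply $\sqrt T$ by at least $1/\sqrt\delta$ or contain constants with an unknown dependence on the confidence level.
For squared exponential kernels and Mat\'ern kernels with $\nu\ge5/2$, in any dimension, we prove
(i) the upper bound $\tilde O(\sqrt T+T^{1/3}\delta^{-2/3})$, with no further dependence on $\delta$, and
(ii) a lower bound that matches it up to $T^{o(1)}$ for every $\delta=T^{-a}$ with $0<a<1$.
Thus, unmodified GP-TS has $\tilde O(\sqrt T)$ regret with probability $1-T^{-1/4}$, and the exponent $1/4$ is optimal.
For $2<\nu<5/2$, we also improve the known upper bounds, but a gap to our lower bound remains.
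\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by choosing each query from a posterior distribution, usually that of a Gaussian process (GP).
We work in the Bayesian setting, where the objective is drawn from the prior that the algorithm uses.

GP Thompson sampling (GP-TS) \citep{russo} queries the maximizer of a posterior sample and has no exploration parameter.
The price is a heavy tail of its cumulative regret $R_T$.
The guarantee of the GP upper confidence bound algorithm (GP-UCB) is logarithmic in $1/\delta$ \citep{srinivas}, whereas Takeno and Iwazaki \citep[Theorem~3.1]{takeno} found a two-armed prior on which GP-TS has $\PP(R_T\ge T/2)=\Omega(T^{-17})$.

The same paper gives two high-probability upper bounds.
Its Theorem~3.2 gives $R_T=O(\sqrt{T\gamma_T\log T/\delta})$ with probability $1-\delta$, where $\gamma_T$ is the maximum information gain.
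Its Theorem~3.5 gives $R_T=\tilde O(\sqrt T)$ with probability $1-\delta-\delta_{\rm GP}$ for squared exponential (SE) kernels and Mat\'ern kernels with $\nu>2$.
The latter bound hides a factor $1/\delta$ and constants whose dependence on $\delta_{\rm GP}$ is unknown.
The tight dependence on $T$ and $\delta$, and a lower bound on continuous domains, are left open there.

We settle both questions for SE kernels and for Mat\'ern kernels with $\nu\ge5/2$.
The contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:lower} shows $\PP(R_T\ge T^u)\ge T^{(1-3u)/2-o(1)}$ for all $u\in(1/2,1)$ under the standard priors on $[0,r]^d$.
\item Theorem~\ref{thm:upper} shows $R_T=\tilde O(\sqrt T+T^{1/3}\delta^{-2/3})$ with probability $1-\delta$.
For example, at $\delta=T^{-1/4}$ it gives $\tilde O(\sqrt T)$ in place of $\tilde O(T^{5/8}\sqrt{\gamma_T})$.
A weaker form holds for all $\nu>2$.
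\item Corollary~\ref{cor} identifies the growth exponents of the quantiles and of all moments of $R_T$.
\end{enumerate}

\subsection{Related Work}

The closest work is \citep{takeno}, from which we take the device of exchanging the objective and the posterior sample inside a sum of variances.
We also use the bound of Iwazaki \citep{iwazaki} on the information gain of a small ball.
Zheng \citep{zheng} recently combined such localization with a count of near-optimal grid cells, and obtained $\tilde O(\sqrt T)$ expected regret for UCB-type algorithms.
Our Lemma~\ref{lem:potential} follows the same plan, but needs the count with overwhelming probability.
Scarlett \citep{scarlett} proved an $\Omega(\sqrt T)$ lower bound on expected regret for $d=1$; see \citep{zheng} for general $d$.
Other recent analyses of GP-TS \citep{roy,wang} assume a fixed objective in a reproducing kernel Hilbert space (RKHS).

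For a fixed finite-armed bandit, asymptotically optimal algorithms have truncated Cauchy regret tails \citep{fan}.
Our lower bound shares the intuition that exploration stops while a better action is still plausible.
Here, however, the actions are correlated and form a continuum, and the probability includes the prior.
That curvature can replace optimism in randomized exploration was shown by Abeille et al.\ \citep{abeille} for linear bandits with smooth, strongly convex action sets.
Our upper bound uses a related effect, although our curvature is random, local, and sometimes nearly degenerate.
Standard probabilistic tools are credited where they are used.

\section{Preliminaries}

\subsection{Problem Setup}

Let $\cX=[0,r]^d$.
In round $t$, the learner selects $x_t\in\cX$ and observes $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$.
With $x^*$ the maximizer of $f$ on $\cX$, define
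\[
\gap(x)=f(x^*)-f(x),\qquad R_T=\sum_{t=1}^T\gap(x_t).
\]
Constants $c,C>0$ may change from line to line and, unless stated otherwise, depend only on $d$, $r$, $\sigma$, and the kernel.
We write $A\lesssim B$ or $A=\tilde O(B)$ for $A\le C(\log T)^CB$.
The standard normal upper tail is $\bPhi$.

\subsection{Gaussian Process Regression}

\begin{assumption}\label{asm}
The objective $f$ is a zero-mean GP with a known kernel $k$ satisfying $k(x,x)=1$.
Either $k(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$, or $k$ is the Mat\'ern kernel with $\nu>2$, whose spectral density is proportional to $(2\nu/\ell^2+\|\omega\|^2)^{-\nu-d/2}$.
We set $\nu=\infty$ for the SE kernel.
\end{assumption}

We regard $f$ as a stationary field on $\RR^d$ and put $\kappa=\min\{\nu-2,2/3\}$.
The spectral representation gives
\begin{equation}\label{eq:holder}
\EE\|\nabla^2f(x)-\nabla^2f(x')\|^2\le C\|x-x'\|^{2\kappa},
\end{equation}
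so $f$ has $C^2$ paths.
Since the spectral density is positive, every nonzero continuous linear functional on $C^2(\cX)$ has positive variance.
Hence, the law of $f$ has full support in $C^2(\cX)$, and $\nabla f(x)$ and $\nabla^2f(x)$ are nondegenerate.
These two are independent by stationarity.
The maximizer is almost surely unique \citep[Lemma~2.6]{kim}.

Let $\cD_t=\{(x_i,y_i)\}_{i\le t}$.
Probability, expectation, and standard deviation given $\cD_{t-1}$ are denoted by $\PP_t$, $\EE_t$, and $\sd_t$.
Put $\mu_{t-1}(x)=\EE_tf(x)$ and $\sigma_{t-1}(x)=\sd_tf(x)$.
The posterior is Gaussian, and its covariance operator on the RKHS is $(I+\sigma^{-2}\sum_{i<t}k(\cdot,x_i)\otimes k(\cdot,x_i))^{-1}$.
Thus, for any linear functional $Y$ of $f$, $\sd_tY$ is nonincreasing in $t$, and for $t\le T+1$,
\begin{equation}\label{eq:sd}
\sd_tY\ge\frac{\sd_1Y}{\sqrt{1+T/\sigma^2}},\qquad
\sd_t\Bigl(\sum_{i<t}a_if(x_i)\Bigr)\le\sigma\Bigl(\sum_{i<t}a_i^2\Bigr)^{1/2}.
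\end{equation}

Set $L=C_0\sqrt{\log T}$ with a sufficiently large constant $C_0$.
Let $\cX^+$ be the set of points within distance $2$ of $\cX$.
Let $\cS$ be the convex set of $h\in C^2(\cX^+)$ such that, for all $x,x'\in\cX^+$,
\[
|h(x)|,\ \|\nabla h(x)\|,\ \|\nabla^2h(x)\|\le L,\qquad
\|\nabla^2h(x)-\nabla^2h(x')\|\le L\max\{\|x-x'\|,1/T\}^{\kappa}.
\]
Finally, let $\cG_t=\{h\in\cS: |h-\mu_{t-1}|\le L\sigma_{t-1}\text{ on }\cX\}$.
Lemma~\ref{lem:good} shows that $\PP(f\notin\cG_t)\le T^{-10}$.

\subsection{Maximum Information Gain (MIG)}

For a set $A$, the MIG $\gamma_n(A)$ is the supremum of $\frac12\log\det(I+\sigma^{-2}K_n)$ over kernel matrices $K_n$ of $n$ points in $A$.
We use three known facts.
First, the sum of $\sigma_{t-1}^2(x_t)$ over any $n$ rounds with $x_t\in A$ is at most $C\gamma_n(A)$ \citep{srinivas,iwazaki}.
Second, $\gamma_T=\gamma_T(\cX)=O(\log^{d+1}T)$ for the SE kernel \citep{srinivas}.
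Third, for Mat\'ern kernels, a ball $A$ of radius $h$, and $n\le T$, Corollary~8 of \citep{iwazaki} gives
\begin{equation}\label{eq:mig}
\gamma_n(A)\lesssim(h^{2\nu}n)^{d/(2\nu+d)}+1.
\end{equation}

\subsection{Gaussian Process Thompson Sampling}

In round $t$, GP-TS draws $g_t$ from the law of $f$ given $\cD_{t-1}$ and queries the maximizer $x_t$ of $g_t$ on $\cX$.
Given $\cD_{t-1}$, the paths $f$ and $g_t$ are independent and identically distributed.

\section{Regret Analysis}

All probabilities below are over the prior, the noise, and the posterior samples.

\subsection{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asm}, for every fixed $u\in(1/2,1)$, GP-TS satisfies
\[
\PP(R_T\ge T^u)\ge T^{(1-3u)/2-o(1)}\qquad\text{as }T\to\infty.
\]
Moreover, $\PP(R_T\ge c\sqrt T)\ge c$ for all large $T$.
\end{theorem}

The first claim is the substantial one.
The second is a constant-probability form of the bound in \citep{scarlett}, included to complete Corollary~\ref{cor}.
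The proof is in Appendix~\ref{app:lower}.

\paragraph{Proof sketch.}
With prior probability about $s$, the maximizer is a corner of $\cX$, and the slope along one edge is about $-s$.
GP-TS needs about $s^{-4}$ queries on that edge to learn more about this slope.
It therefore stops learning when the posterior probability of a positive slope is about $1/(Ts^4)$.
If the slope is in fact positive, the same queries incur regret about $Ts^2$.
This has probability about $1/(Ts^3)$.
The main work is to show that other queries do not change the leading constant of the posterior precision of the slope, since this constant determines the exponent.

\subsection{Improved Regret Upper Bound Regarding $T$ and $\delta$}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{asm} holds.
Let $\alpha=1/2$ if $\nu\ge5/2$, and $\alpha=2-4/\nu$ if $2<\nu<5/2$.
For all $T\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$, GP-TS satisfies
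\[
R_T\le C(\log T)^C\left(\sqrt T+\Bigl(\frac{T^{1-\alpha}}{\delta}\Bigr)^{1/(2-\alpha)}\right),
\]
where $C$ depends only on $d,\nu,\ell,r$, and $\sigma$.
For $\nu\ge5/2$, including the SE kernel, the bound is $\tilde O(\sqrt T+T^{1/3}\delta^{-2/3})$.
\end{theorem}

The bound is $\tilde O(\sqrt T)$ whenever $\delta\ge T^{-\alpha/2}$.
It contains neither $\gamma_T$ nor any constant describing the sample path.
The proof is in Appendix~\ref{app:upper}.

\paragraph{Proof sketch.}
The typical regret in round $t$ is at most of order $\varepsilon_t$, where
\begin{equation}\label{eq:eps}
\varepsilon_t^2=L^2\,\EE_t\bigl[\sigma_{t-1}^2(x^*)\bigr],
\end{equation}
and $\sum_t\varepsilon_t^2\lesssim1$ with overwhelming probability.
Chebyshev's inequality bounds the chance of an error of size $u$ by about $\varepsilon_t^2/u^2$, which only leads to $\sqrt{T/\delta}$.
We define a margin $M(f)$, below which $f$ is well described by its expansion at $x^*$.
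In that region, a posterior fluctuation that causes a small error can be extrapolated to one that causes an error comparable to the margin.
This improves Chebyshev's bound to $\varepsilon_t^2/\max\{u,m_t\}^2$, where $m_t$ is the posterior median of $M(f)$.
We then prove $\PP(M(f)<m)\lesssim m^\alpha$ and control all $m_t$ at once by Doob's inequality.

\subsection{Quantiles and Moments}

\begin{corollary}\label{cor}
Under Assumption~\ref{asm}, GP-TS has $\EE[R_T^p]=T^{\max\{p/2,\,p-1\}+o(1)}$ for every fixed $p>0$.
If $\nu\ge5/2$, then for every fixed $a\in(0,1)$, the $(1-T^{-a})$-quantile of $R_T$ is
\[
T^{\max\{1/2,\ (1+2a)/3\}+o(1)}.
\]
\end{corollary}
\begin{proof}
For the quantile, apply Theorem~\ref{thm:upper} with $\delta=T^{-a}$.
If $a>1/4$, apply the first claim of Theorem~\ref{thm:lower} with $u\uparrow(1+2a)/3$; otherwise, apply its second claim.
For the moments, integrate the $p$th power of the quantile bound over $\delta\ge1/T$.
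For $\delta<1/T$, use the bound $CT\sqrt{\log(2/\delta)}$, which follows from $R_T\le2T\max_\cX|f|$.
The reverse inequality follows from both claims of Theorem~\ref{thm:lower}, with $u\uparrow1$.
\end{proof}

\section{Conclusion and Discussion}

We obtained the exact polynomial dependence of the regret of GP-TS on $T$ and $\delta$ for SE kernels and Mat\'ern kernels with $\nu\ge5/2$.
The tail exponent is attained by objectives with a small slope at a boundary point.
Three limitations remain.
\begin{itemize}
\item \textbf{Smoothness.}
For $2<\nu<5/2$, the two theorems give the moment exponents but not the quantile exponents.
We do not treat $\nu\le2$.
\item \textbf{Subpolynomial factors.}
We have not optimized the logarithms.
For the SE kernel at a fixed confidence level, the bound $O(\sqrt T\log T)$ of \citep{takeno} has a smaller logarithmic factor than ours.
\item \textbf{Other domains.}
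Our lower bound uses the boundary, and the exponent may differ on a torus or a sphere.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout the appendices, $T$ is sufficiently large unless stated otherwise.

Fix $b\in(0,1/4)$ and $\eta\in(0,b/4)$, and put $s=T^{-b}$.
In the proof of the first claim, constants may also depend on $b$ and $\eta$.
We show that
\begin{equation}\label{eq:goal}
\PP\bigl(R_T\ge Ts^2/\log^3T\bigr)\ge T^{3b-1-\eta-o(1)}.
\end{equation}
The first claim follows by letting $b\uparrow(1-u)/2$ and $\eta\downarrow0$.

\paragraph{The event for $f$.}
Write $x^{(i)}$ for the coordinates of $x$ and $e_i$ for the coordinate vectors.
Let $\theta(h)=\partial_1h(0)$ and $\phi(x)=\Cov(f(x),\theta(f))/\Var\theta(f)$.
Then $\phi(x)=x^{(1)}+O(\|x\|^2)$, and $f^\circ=f-\theta(f)\phi$ is independent of $\theta(f)$, with $\theta(f^\circ)=0$.
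Put $H(x)=(x^{(1)})^2+\sum_{i\ge2}x^{(i)}$, and for a small constant $c_0$ define
\[
E_f=\bigl\{\|f^\circ+H\|_{C^2(\cX)}\le c_0,\quad s\le-\theta(f)\le s(1+1/\log T)\bigr\}.
\]
By full support, the first condition has a fixed positive probability.
Hence, $\PP(E_f)\ge cs/\log T$.
Since $\|x\|^2\le CH(x)$ on $\cX$, Taylor's theorem shows that on $E_f$,
\begin{equation}\label{eq:shape}
x^*=0,\qquad \gap(x)\asymp sx^{(1)}+H(x)\ge c\|x\|^2.
\end{equation}

\paragraph{Typical behavior given $E_f$.}
Let $v_t=\sd_t\theta(f)$.
With a large constant in $B$, set
\begin{gather*}
B=C\sqrt{\log\log T},\qquad B_0=(\log\log T)^{1/4},\qquad B_1=(\log T)^{1/10},\qquad W=e^{(\log\log T)^2},\\
N_0=s^{-4}/W,\qquad v_*=s\big/\sqrt{2\log(T^{1+\eta}s^4)}\asymp s/\sqrt{\log T},\qquad a=s^{1/8}.
\end{gather*}
Let $z_0=2ae_1$, $z_1=ae_1$, and $z_i=a^2e_i$ for $2\le i\le d$, and put $Y_i(h)=h(z_i)-h(0)$.
Given $E_f$, the following statements hold with probability $1-o(1)$.
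\begin{itemize}
\item[(E1)] $f,g_t\in\cG_t$ for all $t\le T$, and $f$ belongs to the set $\cA$ of Lemma~\ref{lem:potential}.
\item[(E2)] $|\EE_tY-Y|\le B\sd_tY$ for all $t\le T+1$ and all $Y\in\{\theta(f),f(0),Y_0(f),\dots,Y_d(f)\}$.
For $Y=\theta(f)$ and $s/W\le v_t\le sW$, this holds with $B_0$ in place of $B$.
\item[(E3)] For each of the finitely many sequences $Z_t=Z_t(f,\cD_{t-1},g_t)\in[0,1]$ used below, let $p_t$ be the expectation of $Z_t$ over $g_t$ only.
On every interval of rounds, $\sum Z_t\le2\sum p_t+L^2$ and $\sum p_t\le2\sum Z_t+L^2$.
\end{itemize}
Indeed, (E1) and (E3) fail with unconditional probability $O(T^{-5})=o(\PP(E_f))$.
This follows from Lemmas~\ref{lem:good} and~\ref{lem:potential} and the multiplicative Chernoff bound for adapted sequences.

For (E2), it suffices to condition on $\theta(f)$ in its window, since $E_f$ then has a fixed positive probability.
For $Y=\theta(f)$, apply Lemma~\ref{lem:lil} to each dyadic range of $v_t$.
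There are $O(\log T)$ ranges by \eqref{eq:sd}, and $O((\log\log T)^2)$ of them meet $[s/W,sW]$.
For the other $Y$, apply the same argument to the prior conditioned on $\theta(f)$, under which the initial standardized error is standard normal.
This conditioning does not increase $\sd_tY$, and it shifts $\EE_tY$ by at most $(\sd_tY)|\theta(f)-\EE_t\theta(f)|/v_t$.
Thus, (E2) follows.

We now assume $E_f$ and (E1)--(E3).
The probability of an event in a round refers to $g_t$ only, and we use (E3) to pass between counts and sums of probabilities.

\paragraph{Step 1: squared gaps.}
We use the optimism argument of \citep{agrawal}.
The event $g_t(0)\ge f(0)+\sigma_{t-1}(0)$ has probability at least $\bPhi(B+1)\gtrsim1$.
When it occurs,
\[
\gap(x_t)+\sigma_{t-1}(0)\le g_t(x_t)-f(x_t)\le2L\sigma_{t-1}(x_t).
\]
By Lemma~\ref{lem:potential}, the sum of $\sigma_{t-1}^2(0)$ over these rounds is $\tilde O(1)$.
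Hence, $\sum_{t\le T}\sigma_{t-1}^2(0)\lesssim1$ by (E3).
In every round, $g_t(x_t)\ge g_t(0)$ gives $\gap(x_t)\le4L\max\{\sigma_{t-1}(0),\sigma_{t-1}(x_t)\}$.
Lemma~\ref{lem:potential} and \eqref{eq:shape} therefore give
\begin{equation}\label{eq:fourth}
\sum_{t\le T}\|x_t\|^4\le C\sum_{t\le T}\gap(x_t)^2\lesssim1.
\end{equation}

\paragraph{Step 2: the shape near the corner is learned early.}
Let $q_i=-Y_i(f)\asymp a^2$ and $w_t=\sd_tY_i(f)$.
The event $Y_i(g_t)\ge\eta q_i$ forces $\|x_t\|\ge\eta q_i/L$.
By \eqref{eq:fourth}, it occurs $\tilde O(a^{-8})=\tilde O(1/s)$ times.
Since $w_t$ is nonincreasing, (E2) gives $t\,\bPhi((1+\eta)q_i/w_t+B)\lesssim1/s$.
Thus, uniformly in $s^{-2}<t\le T$,
\begin{equation}\label{eq:early}
(1+\eta)q_i/w_t\ge(1-o(1))\sqrt{2\log(ts)}.
\end{equation}
For these $t$, the event $Y_i(g_t)>-\eta q_i$ has probability at most
\[
\bPhi\bigl((1-\eta)q_i/w_t-B\bigr)\le T^{4\eta+o(1)}/(ts),
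\]
because $(1-\eta)^2/(1+\eta)^2\ge1-4\eta$.
Call round $t$ \emph{exceptional} if $t\le s^{-2}$, or $\|x_t\|>\sqrt s$, or $Y_i(g_t)>-\eta q_i$ for some $i$.
By \eqref{eq:fourth} and $4\eta<b$, there are $\tilde O(s^{-2})$ exceptional rounds.

Consider any other round.
For $i\ge2$, we have $\partial_ig_t(x_t)\le-c+La^2+L\sqrt s<0$, so $x_t^{(i)}=0$.
If $x_t^{(1)}>0$, then $\partial_1g_t(x_t)=0$ and $|\theta(g_t)|\le L\sqrt s$.
Expanding $Y_1(g_t)\le-ca^2$ then shows that $\partial_1^2g_t\le-c+O(L\sqrt s/a+La^\kappa)$ between $0$ and $x_t$.
Hence, in every non-exceptional round,
\begin{equation}\label{eq:edge}
x_t=\|x_t\|e_1,\qquad\|x_t\|\le C\max\{\theta(g_t),0\}.
\end{equation}

By \eqref{eq:holder}, $Y_0(f)-2Y_1(f)-a^2\partial_1^2f(0)$ has prior standard deviation $O(a^{2+\kappa})$.
Thus, \eqref{eq:early} gives $\sd_t\partial_1^2f(0)\le C/\sqrt{\log T}$ for $t>s^{-2}$.
Using \eqref{eq:holder} once more, we obtain
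\begin{equation}\label{eq:nuisance}
\sd_t\bigl(f(he_1)-f(0)-h\theta(f)\bigr)\le Ch^2/\sqrt{\log T}\qquad(t>s^{-2},\ 0\le h\le\sqrt s).
\end{equation}

\paragraph{Step 3: three more kinds of rare rounds.}
If $\theta(g_t)\ge v>0$, then $\partial_1g_t(x)>0$ for $\|x\|<v/L$, so $\|x_t\|\ge\min\{v/L,r\}$.
Hence, for $v\in\{sW,v_*\}$, the probabilities of $\theta(g_t)\ge v_t$ sum to $\tilde O(v^{-4})$ over rounds with $v_t\ge v$.
Each of the following cases therefore occurs in $o(N_0)$ rounds.
\begin{itemize}
\item[(a)] $v_t>sW$.
Here $\theta(g_t)\ge v_t$ has probability at least $\bPhi(B+2)\gtrsim1$, so there are $\tilde O((sW)^{-4})$ such rounds.
\item[(b)] $v_t\ge v_*$ and $\theta(g_t)>B_1v_t$.
Put $z=\EE_t\theta(f)/v_t\le B$.
By log-concavity, the ratio $\bPhi(B_1-z)/\bPhi(1-z)$ increases in $z$, so it is at most $2\bPhi(B_1-B)\le e^{-B_1^2/3}$.
The count is thus $\tilde O(e^{-B_1^2/3}s^{-4})$.
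\item[(c)] $v_t<v_*$ and $\theta(g_t)>0$.
Each such event has probability at most $\bPhi(s/v_*-B)=T^{-1-\eta+o(1)}s^{-4}$.
\end{itemize}

\paragraph{Step 4: the precision of the slope.}
We claim that
\begin{equation}\label{eq:energy}
\sum_{t\le T}\|x_t\|^2\le(1+o(1))\sigma^2/v_*^2.
\end{equation}
Divide the rounds with $v_*\le v_t\le sW$ into phases.
The \emph{final phase} has $v_t\le s/B_1^2$.
Each \emph{earlier phase} has $v_t\in(v/2,v]$, where $v=2^js/B_1^2$ for some $j\ge1$.
The phases are intervals of rounds, and there are $O((\log\log T)^2)$ of them.

Discard the exceptional rounds, the rounds in (a)--(c), the phases shorter than $N_0$, and the last round of each phase.
By \eqref{eq:fourth} and the Cauchy--Schwarz inequality, they contribute $\tilde O(\sqrt{N_0})=o(s^{-2})$ to \eqref{eq:energy}.
By \eqref{eq:edge}, all remaining rounds outside the phases have $x_t=0$.

Fix a phase of length $N\ge N_0$, with last round $t$.
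Among its remaining rounds, let $n_0$ count those with $x_i=0$, and let $I$ be the set of the others.
Put $h_i=\|x_i\|$ and $S=\sum_{i\in I}h_i^2$.
We have the identity
\[
S\theta(f)=\sum_{i\in I}h_if(x_i)-f(0)\sum_{i\in I}h_i-\sum_{i\in I}h_i\bigl(f(x_i)-f(0)-h_i\theta(f)\bigr).
\]
Apply the seminorm $\sd_t$, treating the coefficients as fixed.
By \eqref{eq:sd} and \eqref{eq:nuisance},
\[
v_tS\le\sigma\sqrt S+\frac{\sigma}{\sqrt{n_0}}\sqrt{|I|S}+\frac{C\max_{i\in I}h_i}{\sqrt{\log T}}\,S.
\]
By \eqref{eq:edge} and (b), $h_i\le CB_1v$ in an earlier phase, and $h_i\le Cs/B_1$ in the final phase.
In both cases, the last term is $o(v_t)S$.
Therefore,
\[
v_t\sqrt S\le(1+o(1))\,\sigma\bigl(1+\sqrt{|I|/n_0}\bigr).
\]
In an earlier phase, $\theta(g_i)\le0$ has probability at least $\bPhi(B_0)=(\log T)^{-o(1)}$.
Thus, $n_0\ge N(\log T)^{-o(1)}$ by \eqref{eq:edge}, and $S\le(\log T)^{o(1)}/v^2$.
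All earlier phases together contribute at most $(\log T)^{o(1)}B_1^4/s^2=o(v_*^{-2})$.
In the final phase, $\theta(g_i)>0$ has probability at most $\bPhi(B_1^2-B)=o(1)$.
Thus, $|I|/n_0=o(1)$ and $S\le(1+o(1))\sigma^2/v_*^2$.
This proves \eqref{eq:energy}.

Revealing $f^\circ$ can only increase the posterior precision of $\theta(f)$.
Hence,
\begin{equation}\label{eq:precision}
v_{T+1}^{-2}\le\frac1{\Var\theta(f)}+\sigma^{-2}\sum_{t\le T}\phi(x_t)^2.
\end{equation}
Since $|\phi(x)|\le\|x\|+C\|x\|^2$, \eqref{eq:fourth} and \eqref{eq:energy} give $v_{T+1}\ge(1-o(1))v_*$.

\paragraph{Step 5: resampling the objective.}
At least $T/2$ rounds have $v_t\le sW$.
In each of them, $\theta(g_t)\le0$ has probability at least $\bPhi(B_0)$; when $v_t<s/W$, this holds because $\EE_t\theta(f)\le-s+Bv_t<0$.
By \eqref{eq:edge}, the corner is queried at least $T/\log T$ times.

Draw $g$ from the posterior given $\cD_T$.
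By (E2), the event $\theta(g)\ge v_{T+1}$ has conditional probability at least
\[
\bPhi\bigl(|\theta(f)|/v_{T+1}+B+1\bigr)\ge T^{-1-\eta-o(1)}s^{-4}.
\]
If it occurs and $g\in\cS$, then $\max_\cX g-g(0)\ge v_*^2/(8L)$.
Consequently,
\[
\sum_{t\le T}\bigl(\max_\cX g-g(x_t)\bigr)\ge\frac{T}{\log T}\cdot\frac{v_*^2}{8L}\ge\frac{Ts^2}{\log^3T}.
\]
The unconditional probability of this inequality is at least $\frac12\PP(E_f)T^{-1-\eta-o(1)}s^{-4}-T^{-10}$.
Since $(g,\cD_T)$ and $(f,\cD_T)$ have the same law, \eqref{eq:goal} follows.

\paragraph{The second claim.}
Let $x_c$ be the center of $\cX$, and let $E$ be the event that $f$ lies in a small fixed $C^2$ ball around $-\|\cdot-x_c\|^2$.
Then $\PP(E)>0$, and on $E$ the path is strongly concave with an interior maximizer.
Let $\bar x$ be the mean of the queries.
If $E$ holds and $R_T\le R$, then
\[
\sum_{t\le T}\|x_t-\bar x\|^2+T\|\bar x-x^*\|^2\le CR,\qquad|\partial_1f(\bar x)|\le C\sqrt{R/T}.
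\]
For any design with $\sum_t\|x_t-\bar x\|^2\le CR$, inequality \eqref{eq:precision} translated to $\bar x$ bounds the posterior density of $\partial_1f(\bar x)$ by $C\sqrt{1+R}$.
Thus, $\PP(E,\ R_T\le R)\le C\sqrt{R(1+R)/T}$.
This is at most $\PP(E)/2$ for $R=c\sqrt T$ with small $c$.
\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $K=L^5$.
For a set $F$ of coordinates, $\nabla_F$ and $\nabla_F^2$ denote derivatives in those coordinates.

\begin{definition}[Margin]
Let $h\in\cS$ have a unique maximizer $\hat x$ on $\cX$.
Let $F=\{i:0<\hat x^{(i)}<r\}$, and let $\lambda\ge0$ be the smallest eigenvalue of $-\nabla_F^2h(\hat x)$.
With empty minima equal to $\infty$, define
\begin{align*}
\rho(h)&=\min\Bigl\{(\lambda/K)^{1/\kappa},\ \min_{i\notin F}|\partial_ih(\hat x)|/K,\ \min_{i\in F}\min\{\hat x^{(i)},r-\hat x^{(i)}\},\ r/2\Bigr\},\\
M(h)&=\min\{h(\hat x)-h(z): z\in\cX,\ \|z-\hat x\|\ge\rho(h)\}.
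\end{align*}
We set $M(h)=0$ instead if $h\notin\cS$, the maximizer is not unique, or $\rho(h)<1/T$.
\end{definition}

Recall $\varepsilon_t$ from \eqref{eq:eps}, and put
\[
V_t=f(x^*)-\max_{x\in\cX}\bigl(\mu_{t-1}(x)-L\sigma_{t-1}(x)\bigr),\qquad\zeta_t=\PP_t(f\notin\cG_t).
\]

\begin{lemma}[One round]\label{lem:round}
Suppose $\zeta_t\le T^{-5}$ and $\PP_t(M(f)\ge m)\ge1/2$.
Then, for all $u\ge L^5\varepsilon_t$,
\[
\PP_t(f\in\cG_t,\ V_t\ge u)\lesssim\frac{\varepsilon_t^2}{\max\{u,m\}^2}.
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu_{t-1}$, $\sigma(\cdot)=\sigma_{t-1}(\cdot)$, and $\varepsilon=\varepsilon_t$.
Note that $\mu\in\cS$ by Lemma~\ref{lem:good}, $\varepsilon^2\ge1/T$ by \eqref{eq:sd}, and $m\le2L$.
Since $\PP_t(L\sigma(x^*)>2\varepsilon)\le1/4$, we can fix a path $g\in\cG_t$ with $M(g)\ge m$ whose maximizer $\hat x$ satisfies $L\sigma(\hat x)\le2\varepsilon$.
For $f\in\cG_t$, we have $f(x^*)\le g(x^*)+2L\sigma(x^*)\le\mu(\hat x)+2\varepsilon+2L\sigma(x^*)$.
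Hence, for all $v>0$,
\begin{equation}\label{eq:cheb}
\PP_t\bigl(f\in\cG_t,\ f(x^*)\ge\mu(\hat x)+2\varepsilon+v\bigr)\le4\varepsilon^2/v^2.
\end{equation}
Since $V_t\le f(x^*)-\mu(\hat x)+2\varepsilon$, the probability in the lemma is at most $16\varepsilon^2/u^2$.
This suffices if $m\le L^8\varepsilon$.
We assume $m>L^8\varepsilon$ and show that $\PP_t(f\in\cG_t,\ V_t\ge L^5\varepsilon)\lesssim\varepsilon^2/m^2$.

Put $y=\mu(\hat x)+8\varepsilon$ and $w(z)=y-\mu(z)$.
By \eqref{eq:cheb}, $\PP_t(f(z)\ge y)\le1/9+\zeta_t<\bPhi(1)$ for all $z\in\cX$.
Therefore,
\begin{equation}\label{eq:w}
\sigma(z)\le w(z),\qquad g(\hat x)-g(z)\le w(z)+L\sigma(z)\le2Lw(z).
\end{equation}

\paragraph{Points far from $\hat x$.}
Let $\rho=\rho(g)$ and $O=\{z\in\cX:\|z-\hat x\|\ge\rho\}$.
By \eqref{eq:w}, $w\ge m/(2L)$ on $O$.
Define
\[
E=\bigl\{f(z)\le y-w(z)/(2L^2)\ \text{for all }z\in O\bigr\}.
\]
For $f\in\cG_t$, the inequality in $E$ can fail only on $O'=\{z\in O:w(z)<2L\sigma(z)\}$.
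On $O'$, the variables $Z_z=(f(z)-y)/\sigma(z)$ have unit variance and mean at least $-2L$.
A failure implies $\sup_{O'}Z_z>-1/L$.
On the other hand, $\sup_{O'}Z_z>1/L$ implies $f(x^*)\ge y+m/(4L^3)$.
Apply Lemma~\ref{lem:shift} to a countable dense subset of $O'$.
With \eqref{eq:cheb}, it gives
\[
\PP_t(f\in\cG_t,\ E^c)\le C(L^6\varepsilon^2/m^2+\zeta_t)\lesssim\varepsilon^2/m^2.
\]
It remains to show that $f\in\cG_t$ and $E$ imply $V_t<L^5\varepsilon$.
On $E$, we already have $f\le y$ on $O$.

\paragraph{Points near $\hat x$.}
Let $F$ be the set of free coordinates of $\hat x$, and let $N$ be its complement.
For $p$ with $\|p\|=\rho$ and $\hat x+p\in\cX$, consider the curve
\[
z(a)=\hat x+(ap_F,\ a^2p_N),\qquad-1\le a\le1.
\]
By the definition of $\rho$, these curves lie in $\cX$ and cover $\cX\setminus O$.
Fix one of them, and put
\[
P(h)=\nabla_Fh(\hat x)^\top p_F,\qquad Q(h)=\tfrac12p_F^\top\nabla_F^2h(\hat x)p_F+\nabla_Nh(\hat x)^\top p_N.
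\]
Let $J=\frac12\rho^\kappa\|p_F\|^2+\rho\|p_N\|$.
Optimality of $\hat x$ gives $P(g)=0$ and $G:=-Q(g)\ge KJ$.
Since $\rho\ge1/T$, Taylor's theorem gives, for every $h\in\cS$,
\begin{equation}\label{eq:taylor}
\bigl|h(z(a))-h(\hat x)-P(h)a-Q(h)a^2\bigr|\le LJa^2\le Ga^2/L^4.
\end{equation}
Taking $h=g$ and $a=\pm1$, we get $G\ge m/2$ and, by \eqref{eq:w}, $w(z(\pm1))\ge G/(4L)$.
Averaging over the two signs in \eqref{eq:taylor} with $h=\mu$, we get
\[
A:=-Q(\mu)\ge\frac G{4L}-8\varepsilon-\frac G{L^4}\ge\frac G{8L}\ge\frac{L^7\varepsilon}{16}.
\]
In particular, the error in \eqref{eq:taylor} is at most $8Aa^2/L^3$.

Let $a_0=\sqrt{\varepsilon/A}\le1$.
The numbers $w(z(\pm a_0))$ are nonnegative and sum to at most $19\varepsilon$.
By \eqref{eq:w}, every $h\in\cG_t$ thus has $|h(z(\pm a_0))-y|\le CL\varepsilon$.
Subtracting the expansions at $\pm a_0$ gives
\[
|P(h)|\le CL\sqrt{\varepsilon A}\le CAL^{-5/2}\qquad(h\in\cG_t).
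\]
For $h=\mu$, this implies $w(z(1))\ge A/2$.
Since $z(1)\in O$ and $f(\hat x)\ge y-10\varepsilon$, the event $E$ gives $f(z(1))-f(\hat x)\le10\varepsilon-A/(4L^2)$.
Hence,
\[
Q(f)+\frac{8A}{L^3}\le10\varepsilon-\frac A{4L^2}+\frac{CA}{L^{5/2}}+\frac{16A}{L^3}\le-\frac A{8L^2}.
\]
For all $|a|\le1$, we conclude that
\[
f(z(a))-f(\hat x)\le P(f)a-\frac{Aa^2}{8L^2}\le\frac{2L^2P(f)^2}{A}\le CL^4\varepsilon.
\]
Thus, $V_t\le CL^4\varepsilon<L^5\varepsilon$.
\end{proof}

\begin{lemma}[Small margins]\label{lem:margin}
For all $m\ge1/T$, we have $\PP(M(f)<m)\lesssim m^\alpha$.
\end{lemma}
\begin{proof}
We may assume $m\le1$.
Consider the scales $D=2^n/T\le2r\sqrt d$, $n\ge0$.
Suppose $f\in\cS$ and $M(f)<m$.
Almost surely, either $\rho(f)<1/T$, or there are a scale $D$ and a point $z\in\cX$ with
\begin{equation}\label{eq:tie}
\rho(f)\le D,\qquad D/2<\|z-x^*\|\le D,\qquad\gap(z)<m.
\end{equation}

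Let $x$ belong to a closed face of $\cX$ with free coordinates $F$; the cube itself counts as a face.
We define two types of points for a function $h$.
\begin{itemize}
\item \emph{Type 1:} $\|\nabla_Fh(x)\|\le KD^{1+\kappa}$, some eigenvalue of $\nabla_F^2h(x)$ has modulus at most $2KD^\kappa$, and $h(z)-h(x)\le KD^{1+\kappa}\|z-x\|$ for all $z\in\cX$.
\item \emph{Type 2:} $\|\nabla_Fh(x)\|\le KD$, and one of the following holds: $|\partial_ih(x)|\le2KD$ for some $i\notin F$; $\min\{x^{(i)},r-x^{(i)}\}\le D$ for some $i\in F$; or $D\ge r/2$.
\end{itemize}
Cover $\cX$ by a grid of cubes of side $D$.
Let $N_j$ count the cubes containing a point of type $j$ for $f$, and set $N_j=0$ if $f\notin2\cS$.

\paragraph{Counting degenerate points.}
We show by a Kac--Rice-type volume argument that
\begin{equation}\label{eq:count}
\EE N_1\lesssim D^{\alpha(2+\kappa)},\qquad\EE N_2\lesssim D.
\end{equation}
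We may assume $D<\min\{1,r/2\}$ and treat one face, of dimension $n$.
Volumes are taken in its affine hull, with counting measure if $n=0$.

Suppose $f\in2\cS$.
Within distance $D$ of a point of type 2, all points satisfy the same inequalities with larger constants.
They fill a volume of at least $cD^n$.
Since $\nabla f(x)$ has a bounded density, the expected volume of all points of $\cX^+$ satisfying these inequalities is $\tilde O(D^{n+1})$.
Each point is within distance $2D$ of boundedly many cubes, so $\EE N_2\lesssim D$.

For a point $x$ of type 1, let $v\in\RR^F$ be a unit eigenvector for the small eigenvalue.
The set
\[
\{x+av+p:\ |a|\le D,\ p\in\RR^F,\ \|p\|\le D^{1+\kappa}\}
\]
has volume at least $cD^{(1+\kappa)n-\kappa}$.
At each of its points $x'$, Taylor's theorem gives:
\begin{itemize}
\item[(i)] $\|\nabla_Ff(x')\|\le CKD^{1+\kappa}$, and some eigenvalue of $\nabla_F^2f(x')$ has modulus at most $CKD^\kappa$;
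\item[(ii)] $f(z)-f(x')\le CKD^{1+\kappa}(\|z-x'\|+D)$ for all $z\in\cX$.
\end{itemize}
A nondegenerate Gaussian symmetric matrix contains a nondegenerate normal multiple of the identity as an independent summand.
It therefore has an eigenvalue in $[-u,u]$ with probability $O(u)$.
Thus, for a fixed $x'$, (i) has probability $\tilde O(D^{(1+\kappa)n+\kappa})$.
This gives $\EE N_1\lesssim D^{2\kappa}$, which proves \eqref{eq:count} unless $5/2\le\nu<8/3$.

In that range, we also use (ii).
Let $w$ be the distance from $x'$ to the complement of the face in its affine hull, and suppose $w\ge D$.
Condition on derivatives at $x'$ that satisfy (i), and take $v$ to be a corresponding eigenvector.
Then (ii) implies the event in Lemma~\ref{lem:persist}, which supplies a further factor $\tilde O((D/w)^{1-3\kappa/2})$.
The integral of $\min\{1,(D/w)^{1-3\kappa/2}\}$ over the $2D$-neighborhood of the face is $O(D^{1-3\kappa/2})$.
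Hence, $\EE N_1\lesssim D^{1+\kappa/2}$, as required.

\paragraph{Near ties.}
We use a quantitative form of the tilting argument for uniqueness of Gaussian maximizers \citep{kim}.
Choose affinely independent points $p_0,\dots,p_d$ outside $\cX^+$, and put $\phi_i=k(\cdot,p_i)$.
The kernel has a strictly negative radial derivative away from zero, and $x$ is an affine function of the squared distances $\|x-p_i\|^2$.
Thus, $\max_i|\phi_i(z)-\phi_i(x)|\ge c\|z-x\|$ on $\cX$.
For each $i$, write $f=f_i+\xi\phi_i$, where $\xi=f(p_i)$ is standard normal and independent of $f_i$.

If $f\in\cS$ and $\rho(f)\le D$, say that $f$ is in case $j=1$ when $\lambda\le KD^\kappa$, and in case $j=2$ otherwise.
Put $\eta_1=D^{1+\kappa}$ and $\eta_2=D$.
In case $j$, for every $|b|\le\eta_j$, the function $f+b\phi_i$ lies in $2\cS$ and has $x^*$ as a point of type $j$.

Fix $i$, $j$, $f_i$, and a grid cube $\cQ$.
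Let $\Xi$ be the set of $\xi$ for which $f\in\cS$ is in case $j$, $x^*\in\cQ$, and \eqref{eq:tie} holds for some $z$ with $|\phi_i(z)-\phi_i(x^*)|\ge cD$.
Let $\Psi(\xi)$ be the maximum of $f_i+\xi\phi_i$ over the points of $\cX$ within distance $D$ of $\cQ$.
This function is convex, and its slopes lie in an interval of length $CD$.
For $b=2m/(cD)$, the second difference $\Psi(\xi+b)+\Psi(\xi-b)-2\Psi(\xi)$ is nonnegative and has integral at most $CDb^2$.
On $\Xi$, evaluating at $z$ and $x^*$ shows that it is at least $bcD-m=m$.
Thus, $\Xi$ has Lebesgue measure at most $Cm/D$.

If $\Xi\ne\emptyset$, choose $\xi_0\in\Xi$ at which the normal density is at least half its supremum on $\Xi$.
Since $\eta_j\le C$,
\[
\PP(\xi\in\Xi)\le\frac{Cm}{D\eta_j}\,\PP(|\xi-\xi_0|\le\eta_j).
\]
On each of these two events, $\cQ$ is counted in $N_j$.
Averaging over $f_i$ and summing over $\cQ$, $i$, and $j$, we see that the probability that $f\in\cS$ and \eqref{eq:tie} holds is
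\[
\tilde O\Bigl(D^{\alpha(2+\kappa)}\min\{1,m/D^{2+\kappa}\}+D\min\{1,m/D^2\}\Bigr)=\tilde O(m^\alpha+m^{1/2}).
\]
There are $O(\log T)$ scales, and $\alpha\le1/2$.
Finally, \eqref{eq:count} with $D=1/T$ gives $\PP(f\in\cS,\ \rho(f)<1/T)\lesssim T^{-\alpha}\le m^\alpha$, and $\PP(f\notin\cS)\le T^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the Borell--TIS inequality \citep{adler}, $R_T\le CT\sqrt{\log(2/\delta)}$ with probability $1-\delta$.
This proves the theorem if $T$ is bounded or $\delta<1/T$.
In the latter case, we use that the second term of the claimed bound is at least $T(\delta T)^{-1/2}$.

Otherwise, put $\Delta=(\delta T)^{-1/(2-\alpha)}\in[1/T,1]$.
Let $m_t$ be the largest $m$ with $\PP_t(M(f)\ge m)\ge1/2$, and let $m_*=\min_{t\le T}m_t$.
Doob's inequality for the martingale $\PP_t(M(f)<m)$ and Lemma~\ref{lem:margin} give $\PP(m_*<m)\le2\PP(M(f)<m)\lesssim m^\alpha$ for $m\ge\Delta$.
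Hence,
\[
\EE\Bigl[\frac1{\max\{\Delta,m_*\}}\Bigr]=\int_\Delta^\infty\frac{\PP(m_*<m)}{m^2}\,{\rm d}m\lesssim\Delta^{\alpha-1}.
\]
Define
\[
U=\sum_{t\le T}V_t\,\one\bigl\{f\in\cG_t,\ \zeta_t\le T^{-5},\ V_t\ge\max\{\Delta,L^5\varepsilon_t\}\bigr\}.
\]
Integrating the tail bound of Lemma~\ref{lem:round} gives
\[
\EE U\lesssim\EE\Bigl[\frac{\sum_t\varepsilon_t^2}{\max\{\Delta,m_*\}}\Bigr]\lesssim\Delta^{\alpha-1}.
\]
The last step uses Lemma~\ref{lem:predictable}, together with $\sum_t\varepsilon_t^2\le L^2T$ on its exceptional event.
By Markov's inequality, $U\lesssim\Delta^{\alpha-1}/\delta=T\Delta$ with probability at least $1-\delta/2$.

Except with probability $O(T^{-4})\le\delta/2$, we also have $f\in\cA$, $\sum_t\varepsilon_t^2\lesssim1$, and, for all $t\le T$, both $\zeta_t\le T^{-5}$ and $f,g_t\in\cG_t$.
Then $V_t\ge0$ and $g_t(x_t)\ge\max_\cX(\mu_{t-1}-L\sigma_{t-1})$, so $\gap(x_t)\le V_t+2L\sigma_{t-1}(x_t)$.
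By Lemma~\ref{lem:potential} and the Cauchy--Schwarz inequality, the rounds with $\gap(x_t)\le4L\sigma_{t-1}(x_t)$ contribute $\tilde O(\sqrt T)$ to $R_T$.
In all other rounds, $\gap(x_t)\le2V_t$.
Therefore,
\[
R_T\lesssim\sqrt T+\sum_{t\le T}\varepsilon_t+T\Delta+U\lesssim\sqrt T+T\Delta,
\]
and $T\Delta=(T^{1-\alpha}/\delta)^{1/(2-\alpha)}$.
\end{proof}

\section{Supporting Lemmas}

We use the following consequence of the Mills ratio bound:
\begin{equation}\label{eq:mills}
\bPhi(x-2/L)\le C\bPhi(x)\qquad\text{for all }x\le3L.
\end{equation}

\begin{lemma}\label{lem:good}
If $\PP_t(f\in\cS)>1/2$, then $\mu_{t-1}\in\cS$.
Moreover, $\PP(f\notin\cG_t)=\PP(g_t\notin\cG_t)\le T^{-10}$ for all $t\le T$.
\end{lemma}
\begin{proof}
The posterior is symmetric about $\mu_{t-1}$, so some $h\in\cS$ also has $2\mu_{t-1}-h\in\cS$.
Convexity gives the first claim.

By \eqref{eq:holder} and Dudley's bound \citep{adler}, the oscillation of $\nabla^2f$ on a ball of radius $2u$ has mean $O(u^\kappa)$.
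Its increments on that ball have variance $O(u^{2\kappa})$.
Apply the Borell--TIS inequality to such balls, centered on a $u$-net, for each dyadic $u\ge1/T$.
Apply it also to the suprema of $f$ and its first two derivatives.
For large $C_0$, this gives $\PP(f\notin\cS)\le T^{-11}$, and hence $\PP(\mu_{t-1}\notin\cS)\le2T^{-11}$.

A union bound gives $|f-\mu_{t-1}|\le L\sigma_{t-1}/2$ on a grid of mesh $T^{-2}$, except with probability $T^{-11}$.
The function $\sigma_{t-1}$ is $C$-Lipschitz and at least $c/\sqrt T$.
If $f,\mu_{t-1}\in\cS$, the bound thus extends to $\cX$ with $L$ in place of $L/2$.
\end{proof}

The next lemma uses the monotonicity behind the anti-concentration inequality of \citep{cck}.

\begin{lemma}\label{lem:shift}
Let $(Z_j)$ be countably many jointly Gaussian variables with unit variances and means at least $-2L$.
Then $\PP(\sup_jZ_j>-1/L)\le C\,\PP(\sup_jZ_j>1/L)$.
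\end{lemma}
\begin{proof}
By monotone convergence, we may assume that the family is finite.
Let $j^*$ be the least maximizing index.
Fix $j$, and condition on the residuals $Z_i-\Cov(Z_i,Z_j)Z_j$, which are independent of $Z_j$.
Since all covariances are at most one, the event $\{j^*=j\}$ is increasing in $Z_j$.
Hence, \eqref{eq:mills} gives $\PP(j^*=j,\ Z_j>-1/L)\le C\,\PP(j^*=j,\ Z_j>1/L)$.
Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:potential}
There is a set $\cA$ of paths with $\PP(f\notin\cA)\le T^{-10}$ such that, for all $f\in\cA$ and all query sequences,
\[
\sum_{t\le T}\sigma_{t-1}^2(x_t)\,\one\{\gap(x_t)\le4L\sigma_{t-1}(x_t)\}\lesssim1.
\]
\end{lemma}
\begin{proof}
For the SE kernel, this follows from $\gamma_T\lesssim1$.
For Mat\'ern kernels, it suffices by \eqref{eq:sd} to treat the rounds with $\sigma_{t-1}(x_t)\in(u/2,u]$ for each dyadic $u\in[c/\sqrt T,1]$.

Partition $\cX$ into cubes of side $h=r/n$, and divide them into $3^d$ classes by their indices modulo $3$.
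Within a class, take disjointly supported functions $\psi_j$, obtained by translating and rescaling one smooth bump, such that $\psi_j=1$ on the $j$th cube.
The RKHS is the Sobolev space of order $\nu+d/2$.
Scaling at integer orders and interpolating gives $\|\sum_ja_j\psi_j\|_k\le Ch^{-\nu}\|a\|$.
Thus, for $\tau=ch^\nu$, the kernel $k-\tau^2\sum_j\psi_j\otimes\psi_j$ is positive semidefinite.
We may therefore write $f=f'+\tau\sum_j\xi_j\psi_j$, where $f'$ and the standard normal variables $\xi_j$ are independent.
Choose the largest $n$ with $\tau\ge4L^2u$, or $n=1$ if there is none.
Then $h^\nu\lesssim u$.

We claim that, except with probability $2e^{-L^2}$, only $O(L^2)$ cubes of a class meet $\{\gap\le4Lu\}$.
We may assume that the class has more than $L^2$ cubes.
Let $Z_j$ be the maximum of $f/\tau$ on the $j$th cube.
Given $f'$, these are independent Gaussian variables with unit variance.
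Choose $y$ with $\sum_j\PP(Z_j>y\mid f')=L^2$.
Then $\max_jZ_j>y$, except with probability $e^{-L^2}$.
By \eqref{eq:mills},
\[
\sum_j\PP(Z_j>y-1/L\mid f')\le CL^2+n^d\,\bPhi(L)=O(L^2).
\]
By Chernoff's bound, only $O(L^2)$ of the $Z_j$ exceed $y-1/L$, except with probability $e^{-L^2}$.
Since $4Lu/\tau\le1/L$, the claim follows.
Let $\cA$ be the set of paths for which it holds for all classes and all $u$.

Suppose that one cube receives $q$ queries with $\sigma_{t-1}(x_t)>u/2$.
By \eqref{eq:mig}, $qu^2\lesssim(qu^2)^{d/(2\nu+d)}+1$, so $qu^2\lesssim1$.
Summing over the $O(L^2)$ relevant cubes and over $u$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:predictable}
With probability at least $1-T^{-5}$, GP-TS satisfies $\sum_{t\le T}\varepsilon_t^2\lesssim1$.
\end{lemma}
\begin{proof}
Let $Z_t$ be the $t$th summand in Lemma~\ref{lem:potential}, multiplied by $\one\{f\in\cA\}$.
Then $\sum_tZ_t\le\Lambda$ for a deterministic $\Lambda\lesssim1$.
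If $f,g_t\in\cG_t$, then $\gap(x_t)\le2L(\sigma_{t-1}(x^*)+\sigma_{t-1}(x_t))$.
Exchanging $f$ and $g_t$, as in \citep{takeno}, gives
\[
\EE_t\sigma_{t-1}^2(x^*)\le2\EE_t\bigl[\sigma_{t-1}^2(x_t)\one\{\sigma_{t-1}(x_t)\ge\sigma_{t-1}(x^*)\}\bigr]\le2\EE_tZ_t+4\zeta_t+2\PP_t(f\notin\cA).
\]
By Markov's inequality, the last two terms sum over $t$ to at most one, except with probability $6T^{-9}$.

For $a_t=\EE_tZ_t$, we use the classical energy inequality \citep{garsia}.
We have $\EE_t\sum_{i\ge t}a_i\le\Lambda$ and $(\sum_ta_t)^p\le p!\sum_{t_1\le\dots\le t_p}a_{t_1}\cdots a_{t_p}$.
Successive conditioning gives $\EE(\sum_ta_t)^p\le p!\Lambda^p$, and hence $\EE\exp(\sum_ta_t/(2\Lambda))\le2$.
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:lil}
Consider any GP prior and any adaptive design.
Let $Y$ be a linear functional of $f$ with positive variance, and put $m_t=\EE_tY$ and $v_t=\sd_tY$.
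For all $v,b>0$,
\[
\PP\Bigl(\exists t:\ v_t\in(v/2,v],\ \frac{|m_t-Y|}{v_t}>b+\frac{|m_1-Y|}{v_1}\ \Big|\ Y\Bigr)\le2e^{-b^2/8}.
\]
\end{lemma}
\begin{proof}
Given $(\cD_{t-1},x_t,Y)$, the observation $y_t$ is Gaussian with mean $a_t+c_tY$ and variance $w_t^2$, where $a_t,c_t,w_t$ do not depend on $Y$.
Bayes' rule gives
\[
\frac1{v_{t+1}^2}=\frac1{v_t^2}+\frac{c_t^2}{w_t^2},\qquad
\frac{m_{t+1}-Y}{v_{t+1}^2}=\frac{m_t-Y}{v_t^2}+\frac{c_t}{w_t}\xi_t,
\]
where $\xi_t$ is conditionally standard normal.
Given $Y$, the process $N_t=(m_t-Y)/v_t^2-(m_1-Y)/v_1^2$ is thus a martingale with conditionally Gaussian increments.
Its predictable variation is at most $v_t^{-2}$.
By the exponential maximal inequality, $|N_t|\le b/v$ for all $t$ with $v_t>v/2$, except with probability $2e^{-b^2/8}$.
Multiply by $v_t\le\min\{v,v_1\}$.
\end{proof}

The last lemma is needed only for $5/2\le\nu<8/3$.

\begin{lemma}\label{lem:persist}
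Let $5/2\le\nu<8/3$ and $1/T\le D\le w\le r$.
Fix $x$ and a unit vector $v$, and put
\[
Y(a)=f(x+av)-f(x)-a\partial_vf(x)-\tfrac12a^2\partial_v^2f(x).
\]
Uniformly over $x$, $v$, and values of $J=(\nabla f(x),\nabla^2f(x))$ with $\|J\|\le CL$,
\[
\PP\bigl(Y(a)\le CKD^\kappa a^2\text{ whenever }D\le|a|\le w\ \big|\ J\bigr)\lesssim(D/w)^{1-3\kappa/2}.
\]
\end{lemma}
\begin{proof}
Here $\kappa=\nu-2\in[1/2,2/3)$.
We have $Y(a)=a^2\int_0^1(1-b)U(ab)\,{\rm d}b$, where $U(b)=\partial_v^2f(x+bv)-\partial_v^2f(x)$.
The Bessel series gives $k(0,z)=k_1(\|z\|^2)+\|z\|^{2\nu}k_2(\|z\|^2)$, with $k_1,k_2$ entire and $k_2(0)\ne0$.
Along a line, the fourth derivative of $k$ is therefore a $C^2$ function minus $c|b|^{2\kappa}$.
Hence,
\[
\Cov(U(b),U(b'))=c\bigl(|b|^{2\kappa}+|b'|^{2\kappa}-|b-b'|^{2\kappa}\bigr)+O(|bb'|).
\]
Since $2\nu\ge5$, the derivatives of $k$ up to order four are Lipschitz, so $\Cov(U(b),J)=O(|b|)$.
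Conditioning on $J$ thus preserves the displayed form and gives $\EE[Y(a)\mid J]=O(L|a|^3)$.
As $a,a'\to0$, the conditional variance of $Y(a)$ is of order $|a|^{4+2\kappa}$, and the conditional correlation is
\begin{equation}\label{eq:corr}
(1+o(1))\,\Gamma(a,a')+O(|aa'|^{1-\kappa}).
\end{equation}
Here $\Gamma$ is the correlation obtained when $U$ is a standard fractional Brownian motion of index $\kappa$.

Since $2\kappa\ge1$, we have $\Gamma(a,a')\le0$ if $aa'<0$.
For $b,b'>0$, convexity bounds the covariance of fractional Brownian motion by $\frac12b^{2\kappa}+\kappa b(b')^{2\kappa-1}$.
Integrate this bound, and divide by the variance $1/(4(2\kappa+1)(\kappa+2))$ of its twice-integrated value at $1$.
For $q=a/a'\in(0,1]$, we get
\[
\Gamma(a,a')\le\frac{\kappa+2}{2\kappa+2}\,q^\kappa+\frac{\kappa+2}3\,q^{1-\kappa}.
\]
At $q=1/25$, the first term is at most $1/6$.
The second is at most $\kappa-1/3$, and $25^{\kappa-1}\le\kappa-1/6$; both statements follow from convexity by checking $\kappa=1/2$ and $2/3$.
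Thus, $\Gamma(a,a')\le(\kappa-1/6)^j$ when $q=25^{-j}$, $j\ge1$.
Moreover,
\[
\frac{1+(\kappa-1/6)}2<5^{3\kappa/2-1}.
\]
This holds at $\kappa=1/2$ because $(3/2)^4>5$, and the right side grows faster in $\kappa$.
Fix $\varrho>\kappa-1/6$ with $(1+\varrho)/2<5^{3\kappa/2-1}$.

Keep only the points $a=\pm25^{-j}$ with $D\Lambda\le|a|\le w/\Lambda$, where $\Lambda$ is a sufficiently large power of $\log T$.
There are $n$ points of each sign, with $25^n\gtrsim w/D$, and we may assume $n\ge1$.
On the event of the lemma, each standardized $Y(a)$ is at most $o(1)$, uniformly over these points.

Let $A(a)$ consist of two independent stationary Gaussian Markov chains, one for each sign, with unit variance and correlation $\varrho^j$ at lag $j$.
Let $\xi$ be an independent standard normal variable, and put $b_a=C|a|^{1-\kappa}$ with large $C$.
By \eqref{eq:corr}, the variables $\sqrt{1-b_a^2}\,A(a)+b_a\xi$ have correlations at least those of $Y(a)$.
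Since $Lb_a=o(1)$, Slepian's inequality \citep{adler} bounds our probability by
\[
\PP\bigl(A(a)\le o(1)\text{ at all }2n\text{ points}\bigr)+\PP(|\xi|>L).
\]
We finish with the spectral estimate used for random walks on expanders \citep{alon}.
The transition operator of each chain is positive semidefinite and has norm $\varrho$ on mean-zero functions.
Its compression to functions supported on a set of probability $p$ thus has norm at most $p+\varrho(1-p)$.
With $p=1/2+o(1)$, the first term is at most
\[
\bigl((1+\varrho)/2+o(1)\bigr)^{2n}\le(25^{-n})^{1-3\kappa/2}\lesssim(D/w)^{1-3\kappa/2}.
\]
The second term is at most $T^{-10}$.
\end{proof}

\end{document}
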